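# Square-Root Bounds on the Number of Regions in Piecewise-Affine Lyapunov Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperlyve certifies a ReLU Lyapunov function by visiting every activation region. We study how few regions a valid network can have, in fixed dimension $p$, as the stability margin $\varepsilon$ tends to zero. Mesh interpolation uses about $\varepsilon^{-p}$ cells. We show that roughly the square root suffices. For $C^2$ dynamics with speed at least a multiple of $|x|$ and a $C^3$ Lyapunov function of margin $\varepsilon$, we construct a deep ReLU certificate with $\varepsilon^{-(p+2)/2}$ regions, up to logarithms. As in Hyperlyve, decrease is required outside a small ball. Two lower bounds nearly match. For even $p\ge4$, some quadratic systems in this class force $\Omega(\varepsilon^{-(p-3)/2})$ regions on every certificate that covers a fixed ball of initial states. For convex certificates, the linearization alone is an obstruction. If it has $m$ oscillatory modes with damping at most $\varepsilon$ and arbitrary frequencies in a fixed band, then every invariant convex polytope around the origin has $\Omega(\varepsilon^{-m})$ faces. This order is sharp.

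## I. Introduction

A learned Lyapunov function proves stability only after it has been verified. Yarbrough et al. [1] verify deep ReLU candidates with Hyperlyve, which enumerates the activation regions of the network and tests each against the exact nonlinear dynamics. Their cost bound is linear in the number $M$ of regions. In their experiments, a ten-dimensional epidemic model is certified with 107 regions, while the three-dimensional Lorenz system takes 10,868. This raises the question of how large $M$ *must* be. No improvement in training or enumeration can bring the total work below that number.

The standard converse theorem for continuous piecewise-affine (CPA) Lyapunov functions interpolates a smooth one on a fine triangulation [2], [3]. Its error estimate calls for a mesh size proportional to the margin $\varepsilon$, hence about $\varepsilon^{-p}$ simplices. On the other side, a planar oscillator with damping $\varepsilon$ requires an invariant polygon with order $1/\varepsilon$ sides. This argument goes back to Dmitriev and Dynkin [4]; see [5] for polyhedral Lyapunov functions in general. For switched systems, no bound on the number of pieces is independent of the system [6], and quantitative upper bounds appear in [7], [8]. Other work measures certificates by neurons [9] or by polynomial degree [10]. Neither measure determines the cost of enumeration.

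We show that the exponent of $1/\varepsilon$ grows like $p/2$. The reason for the saving is that a certificate needs an accurate derivative only along the flow. Its cells can therefore have width $\sqrt\varepsilon$ in all but two directions.

**Contributions.** Constants in the following results may depend on the dimension.

- **Small certificates for smooth dynamics.** Under the smoothness, speed and margin conditions of Assumption 1, a deep ReLU network with $\varepsilon^{-(p+2)/2}$ regions, up to logarithms, is a certificate outside a small ball. If the given smooth Lyapunov function is strongly convex, the network is convex and the exponent is $(p+1)/2$ (Theorem 1).
- **A lower bound for all networks.** For even $p\ge4$, explicit quadratic systems in this class force the exponent $(p-3)/2$ on every CPA certificate that covers a fixed ball of initial states. No restriction is placed on depth, weights or convexity (Theorem 2 and Corollary 1).
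- **A sharp lower bound at every lightly damped equilibrium, for convex certificates.** With $m$ modes of damping at most $\varepsilon$ and frequencies in a fixed band, every invariant convex polytope of the linearization has order $\varepsilon^{-m}$ faces. Resonances and Jordan blocks are allowed. The bound transfers to activation regions with a logarithmic loss (Theorem 3 and Corollary 2).

Section II states the problem. Section III constructs the networks, Sections IV and V prove the lower bounds, and Section VI lists what remains open.

### A. Notation

We write $|x|$ for the Euclidean norm and $\sigma(t)=\max(0,t)$. Positive constants $c,C$ may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. The volume of a convex set is taken in its own dimension.

## II. Problem Statement and Solution Overview

### A. Problem Statement

Consider $\dot x=f(x)$, where $f$ is $C^1$ and $f(0)=0$, on the domain $\mathcal B=[-1,1]^p$.

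**Definition 1 (Certificate).** Let $h\ge0$. A CPA function $V$ on $\mathcal B$ is an *$h$-certificate* if $V(0)=0$, $V>0$ elsewhere, and $\nabla V\cdot f\le0$ at every point of differentiability with $|x|>h$. It *secures radius* $\rho>h$ if some sublevel set contains the closed ball of radius $\rho$ and lies in the interior of $\mathcal B$.

By continuity, the inequality extends to each closed affine piece. Thus $V$ does not increase along trajectories in the interior of $\mathcal B$ while $|x|>h$. Hyperlyve likewise excludes a small neighborhood of the origin, of size $10^{-6}$ in its experiments.

**Assumption 1 (Margin).** Let $\Lambda\ge1$ and $0<\varepsilon\le1$. On $2\mathcal B$, the field $f$ is $C^2$, a function $U$ with $U(0)=0$ is $C^3$, and $Df,D^2f,D^2U,D^3U$ have norm at most $\Lambda$. Moreover, on $\mathcal B$,
$$
|f(x)|\ge |x|/\Lambda,\qquad U(x)\ge|x|^2/\Lambda,\qquad \nabla U(x)\cdot f(x)\le-\varepsilon|x|^2 .
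$$

**Problem 1.** How few activation regions can a ReLU certificate have as $\varepsilon\to0$?

### B. Preliminaries

**Definition 2 (Cells and regions).** A *cell* of a ReLU network is a nonempty set consisting of all interior points of the domain that share one vector of pre-activation signs in $\{+,0,-\}$. An *activation region* is a cell of full dimension. Their number is $M(V)$.

Cells are relatively open and convex, and $V$ is affine on each. The activation regions are the sets visited by the enumerator of [1]. We do not assume general position.

We use four classical facts.

- **John's theorem** [11]. A convex body in $\mathbb R^d$ contains an ellipsoid whose concentric dilate by $d$ contains the body. For an origin-symmetric body, the ellipsoid is centered at the origin.
- **The Blaschke–Santaló inequality** [11]. If a convex body $F\subset\mathbb R^d$ has centroid $0$ and polar $F^\circ$, then $\operatorname{vol}(F)\operatorname{vol}(F^\circ)$ is at most the squared volume of the unit ball.
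- **The Kreiss matrix theorem** [12]. If $\|e^{tA}\|\le C$ for $t\ge0$, there is a symmetric $H$ with $I/C'\preceq H\preceq C'I$ and $HA+A^\top H\preceq0$. Here $C'$ depends only on $C$ and the dimension.
- **Continuity of normal cycles** [13]. For a convex body $K\subset\mathbb R^d$, the pairs $(x,n)$ of a boundary point and an outer unit normal form an oriented Lipschitz manifold $\mathcal N(K)$ of dimension $d-1$. Under Hausdorff convergence of $K$, integrals of smooth forms over $\mathcal N(K)$ converge, and its volume stays bounded.

**Motivating Example.** Let $\dot z_j=(-\varepsilon+i\omega_j)z_j$ on $\mathbb C^m$, with $1\le\omega_j\le\bar\omega$. For even $k\ge4$, consider the polygon norm
$$\|z\|_{(k)}=\max_l\operatorname{Re}(e^{2\pi il/k}z).$$
Along the $j$th oscillator, its logarithmic derivative is at most $-\varepsilon+\omega_j\tan(\pi/k)$. This is negative for some $k=O(1/\varepsilon)$. Hence $\sum_j\|z_j\|_{(k)}$ is a certificate. A symmetric polygon norm is a sum of absolute values of linear forms, so this is a network with one hidden layer and $k^m=O(\varepsilon^{-p/2})$ regions.

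Its unit ball has only $mk$ vertices. The unit ball of $\max_j\|z_j\|_{(k)}$ has only $mk$ facets. A matching lower bound for linear systems therefore cannot come from counting vertices alone or facets alone.

### C. Subproblems

**Problem 2.** Can an exponent near $p/2$ be reached for coupled nonlinear dynamics?

**Problem 3.** Can deep or nonconvex networks do substantially better in the worst case?

**Problem 4.** Does every lightly damped linearization force this cost on convex certificates?

The next three sections treat these problems in order.

## III. Constructing Certificates with Few Regions

We first build a piecewise-affine approximation whose derivative along $f$ is accurate. We then compute it with a network that creates few additional regions. Assumption 1 is in force, and constants depend only on $p$ and $\Lambda$.

### A. Tangent Planes Along Trajectories

Fix $0<h\le1/2$ and a small constant $\theta$, to be chosen last. Put $s=\theta\sqrt\varepsilon$. Let $\delta\in(\theta h/2,\theta h]$ be a power of two, and set
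$$\mathcal O=\{x\in\mathcal B:\|x\|_\infty\ge\delta\}.$$
Let $W$ be a $C^3$ function with $cI\preceq D^2W\preceq CI$ and $\|D^3W\|\le C$ on $2\mathcal B$.

Subdivide $\mathcal B$ dyadically, discarding cubes contained in $[-\delta,\delta]^p$. Stop at a cube $Q$, with center $x_Q$, once its side is at most $s|x_Q|$. The final cubes tile $\mathcal O$ and have side $\asymp s|x_Q|$. There are at most $Cs^{-p}\log(1/\delta)$ of them.

For each final cube put
$$w_Q=D^2W(x_Q)f(x_Q),\qquad\text{so that}\qquad |w_Q|\asymp|x_Q|.$$
Enclose $Q$ in a concentric cube, $\sqrt p$ times as wide, with an edge parallel to $w_Q$. Halve this cube in that direction, repeating on all parts for $\lceil\log_2(1/s)\rceil$ rounds. We call the resulting parts the *slabs* of $Q$. They have thickness $\asymp s^2|x_Q|$.

Tangent planes at spacing $s$ approximate a smooth convex function to order $s^2$, as in classical polytope approximation [14]. Their gradients are accurate only to order $s$. Sampling more densely along trajectories repairs the one derivative that matters.

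**Lemma 1.** There is a finite maximum $\widehat W$ of affine functions, with $\widehat W\le W$ on $\mathcal B$, such that:

(a) $W(x)-\widehat W(x)\le Cs^2|x|^2$ on $\mathcal O$;

(b) every affine piece $L$ attaining the maximum at $x\in\mathcal O$ satisfies
$$|(\nabla L-\nabla W(x))\cdot f(x)|\le Cs^2|x|^2;$$

(c) for each slab $S$ of $Q$, at most $C$ pieces attain the maximum somewhere in $S\cap Q$.

*Proof.* Let $\gamma_a$ be the trajectory through $a\in\mathcal B$. Choose a small constant $\tau$. For $|t|\le3\tau$, these trajectories stay in $2\mathcal B$, and distances between trajectories change by a factor of at most two.

Select seeds $a\in\mathcal O$ one at a time, for as long as possible, subject to
$$|a-\gamma_b(t)|>s|a|\quad\text{for every earlier seed }b\text{ and all }|t|\le\tau. \tag{1}$$
The process ends because the seeds are $s\delta$-separated. Each $x\in\mathcal O$ is then within $s|x|$ of some $\gamma_a(t)$ with $|t|\le\tau$.

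Write $\gamma=\gamma_a(t)$ and $\chi(t)=\sigma(|t|-\tau)^3$, and define
$$L_{a,t}(x)=W(\gamma)+\nabla W(\gamma)\cdot(x-\gamma)-\kappa s^2|a|^2\chi(t).$$
Let $\widehat W$ be the maximum over all seeds and all $t\in s^2\mathbb Z\cap[-3\tau,3\tau]$. Strong convexity gives
$$W(x)-L_{a,t}(x)\asymp|x-\gamma|^2+\kappa s^2|a|^2\chi(t).$$
The covering property, with $t$ rounded toward zero, proves (a) with a constant independent of $\kappa$.

Suppose $L_{a,t}$ attains the maximum at $x\in\mathcal O$. Then $|x-\gamma|\le Cs|x|$, so $|a|\asymp|x|$ and $\kappa\chi(t)\le C$. Fix $\kappa$ large enough to force $|t|\le2\tau$. The indices $t\pm s^2$ are then available, and $L_{a,t}(x)\ge L_{a,t\pm s^2}(x)$. We have
$$\partial_tL_{a,t}(x)=(x-\gamma)^\top D^2W(\gamma)f(\gamma)-\kappa s^2|a|^2\chi'(t),$$
and the second derivative in $t$ is $O(|x|^2)$ on $[t-s^2,t+s^2]$. Taylor's theorem therefore gives
$$|(x-\gamma)^\top D^2W(\gamma)f(\gamma)|\le Cs^2|x|^2. \tag{2}$$
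The expression inside the absolute value differs from $(\nabla W(x)-\nabla W(\gamma))\cdot f(x)$ by $O(|x-\gamma|^2)$. This proves (b).

For (c), put $r=|x_Q|$. Every piece attaining the maximum in $Q$ has $|\gamma_a(t)-x_Q|\le Csr$. Consider two such indices $(a,t)$ and $(b,t')$, with $b$ selected before $a$ and $|t-t'|\le\tau$. Apply (1) at time $t'-t$ and flow for time $t$. This gives
$$|\gamma_a(t)-\gamma_b(t')|\ge csr.$$
A packing argument in each of four time windows shows that at most $C$ seeds occur.

Finally, $D^2W(\gamma)f(\gamma)=w_Q+O(sr)$. For $x\in S\cap Q$, inequality (2) thus confines $w_Q\cdot\gamma_a(t)$ to an interval of length $Cs^2r^2$. For small $\tau$ and $s$,
$$\tfrac{d}{dt}\,w_Q\cdot\gamma_a(t)=f(x_Q)^\top D^2W(x_Q)f(x_Q)+O((\tau+s)r^2)\ge cr^2.$$
Each seed therefore contributes at most $C$ values of $t$. ∎

### B. Localizing the Neurons

A function with few pieces need not be computed with few activation regions, because each neuron can cut the whole domain. The next lemma confines these cuts. Dilates of a parallelepiped are taken about its center.

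**Lemma 2.** For each parallelepiped $S\subset\mathbb R^p$ and $\eta>0$, there is a bias-free ReLU network $G_S:\mathbb R^{1+p}\to\mathbb R^{1+p}$ with at most $C$ neurons such that:

- $G_S(1,x)=(1,x)$ for $x\in S$;
- $G_S(1,x)=0$ for $x\notin(1+\eta)S$;
- otherwise, $G_S(1,x)$ is a nonnegative multiple of $(1,x')$ for some $x'\in\partial S$.

If $(1+\eta)S'$ lies in the interior of $S$, then $G_{S'}(G_S(1,x))=G_{S'}(1,x)$.

*Proof.* An affine change of $x$ is a linear change of $(1,x)$, so take $S=[-1,1]^p$. For an input $(y_0,y)$, put
$$\psi=\sigma\big(\min\{y_0,\;y_0+(y_0-\|y\|_\infty)/\eta\}\big).$$
Output $\psi$ together with the coordinates of $y$ clipped to $[-\psi,\psi]$. The three cases follow by substitution. The last identity is immediate for $x\in S$. For $x\notin S$, both sides vanish, by positive homogeneity. ∎

**Theorem 1.** Suppose Assumption 1 holds and $0<h\le1/2$. There is a ReLU $h$-certificate $V$ with $|V-U|\le C(\varepsilon+h^2)$ on $\mathcal B$ and
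$$M(V)\le C\varepsilon^{-(p+2)/2}\log^{p+1}\frac1{\varepsilon h}.$$
It satisfies $\nabla V\cdot f\le-\varepsilon|x|^2/2$ at points of differentiability with $|x|>h$. If also $D^2U\succeq I/\Lambda$ on $2\mathcal B$, then $V$ can be chosen convex on $\mathcal B$, with exponent $(p+1)/2$ in place of $(p+2)/2$.

*Proof.* Write $U=W_1-W_2$, where $W_2=\Lambda|x|^2$. Lemma 1 applies to both functions. Their cubes agree, but their slabs may differ.

*Step 1: computing $\widehat W$.* Fix $W\in\{W_1,W_2\}$. The dyadic subdivision and the subsequent halvings form a tree of bounded degree and depth $O(\ell)$, where $\ell=\log(1/(s\delta))$.

Dilate each dyadic cube by $3p$. Dilate each part obtained after $j\ge0$ rounds of halving by $1+1/(j+1)$. Every dilated node now lies in the interior of its dilated parent. For small enough $\eta$, Lemma 2 computes the gate of each node from the gate of its parent.

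Each neuron of a node is thus a function of $x$ computed by at most two gates in succession. It switches only on at most $C$ hyperplanes. It vanishes identically outside the $(1+\eta)$-dilate of its dilated parent.

Let $S$ be a slab of $Q$ that meets $Q$, and let $S^+$ be its dilate. Let $\widehat W_S$ be the maximum of the pieces in Lemma 1(c). Write $\|x\|_{S^+}$ for the sup norm of $x$ in coordinates that make $S^+$ the cube $[-1,1]^p$. Choose $C_0$ with $\widehat W_i+C_0\ge0$ on $\mathcal O$ for $i=1,2$, and put
$$\beta_S(x)=\sigma\big(\min\{\widehat W_S(x)+C_0,\ \Gamma(1-\|x\|_{S^+})\}\big).$$
Written homogeneously in $(1,x)$, this uses at most $C$ bias-free neurons. It vanishes on $\partial S^+$, so it can be computed from the gate of $S^+$. For large $\Gamma$, the function $Y=\max_S\beta_S$ equals $\widehat W+C_0$ on $\mathcal O$.

Final cubes within distance $Cs|x_Q|$ of $Q$ have comparable sides, and their slab directions differ from that of $Q$ by $O(s)$. Hence a dilated slab meets at most $C$ dilated nodes at each depth, and at most $C$ other dilated slabs. This remains true after the extra dilation by $1+\eta$.

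We can therefore color the slabs with $C$ colors so that each color has disjoint supports. Then $Y$ is a maximum of $C$ sums, which takes only $C$ further neurons.

*Step 2: the certificate.* Let $Y_1,Y_2$ be the two networks, and define
$$V=\max\big\{Y_1-Y_2-C_1\delta^2-\Gamma'\sigma(\delta-\|x\|_\infty),\ \delta\|x\|_1\big\}.$$
On $\mathcal O$ we have $|Y_1-Y_2-U|\le Cs^2|x|^2$. Choose $C_1$ so that $U\le C_1\delta^2$ on $[-\delta,\delta]^p$ and $Y_1-Y_2\le C_1\delta^2$ on its boundary. For large $\Gamma'$, the first entry is nonpositive on this cube. Thus $V(0)=0$ and $V>0$ elsewhere.

For $|x|>h$ and small $\theta$, the first entry is at least $|x|^2/(2\Lambda)-C_1\delta^2$, which exceeds the second. Lemma 1(b) then gives
$$\nabla V\cdot f\le-\varepsilon|x|^2+Cs^2|x|^2\le-\varepsilon|x|^2/2.$$
The bound on $|V-U|$ follows from Lemma 1(a), since both functions are $O(h^2)$ for $|x|\le h$.

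*Step 3: counting regions.* Cover $\mathcal O$ by the sets $Q\cap S_1\cap S_2$, where $S_i$ is a slab of $Q$ for $W_i$. There are at most $Cs^{-p-2}\ell$ such sets.

For counting purposes, also divide $[-\delta,\delta]^p$ into $O(s^{-p})$ cubes of side $\asymp s\delta$. Only those within $Cs\delta$ of $\mathcal O$ meet nodes below the final cubes, and we divide these into slabs in the same way.

On each covering set, only $O(\ell)$ nodes have neurons that do not vanish identically. Their hyperplanes cut the set into $O(\ell^p)$ parts. The remaining neurons, at most $C$ in number, multiply the count by a constant. This gives $M(V)\le Cs^{-p-2}\ell^{p+1}$.

The network can be put in layered form without new regions. Neuron outputs are nonnegative and pass unchanged through $\sigma$, and inputs can be carried as $\sigma(x_j+2)$.

*Step 4: the convex case.* Take $W_1=U$ and replace $Y_2$ by $C_0$. Then
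$$V=\max\{\widehat U-C_1\delta^2,\ \delta\|x\|_1\}$$
on $\mathcal B$, which is convex. There is only one family of slabs, which saves a factor of $1/s$. ∎

## IV. A Lower Bound for Arbitrary Certificates

If $f$ nearly preserves volume, the total flux into an invariant set is small. Most of its boundary must then be nearly tangent to $f$. A curved field can be nearly tangent to a flat piece only if that piece is small.

For a homogeneous quadratic field $q$ and a unit vector $n$, let $q_n$ be the symmetric matrix of the form $x\mapsto n\cdot q(x)$ on $n^\perp$.

**Theorem 2.** Let $f(x)=Ax+q(x)$ satisfy $|\operatorname{div}f|\le\varepsilon$ on $\mathcal B$. Suppose there are a unit vector $e$, an integer $r$ and $c_0>0$ such that, for every unit $n$, the $r$th largest singular value of $q_n$ is at least $c_0|n\cdot e|$. Let $V$ be an $h$-certificate that secures radius $\rho$.

Then every subdivision of $\mathcal B$ into convex polytopes on which $V$ is affine has at least $c\,\varepsilon^{-r/2}$ members. The constant depends only on $p,c_0,\rho$.

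*Proof.* Let $K=\{V\le\alpha\}$ be the securing sublevel set. Increase $\alpha$ slightly so that it is not the value of $V$ at any vertex of the subdivision. Then $\partial K$ consists of convex sets $P_i$ of dimension $p-1$, at most one per polytope. Their outer unit normals satisfy $n_i\cdot f\le0$ on $P_i$.

Put $b_i=\max_{P_i}|n_i\cdot f|$. By John's theorem and equivalence of norms on quadratic polynomials, the mean of $|n_i\cdot f|$ on $P_i$ is at least $cb_i$. The divergence theorem yields
$$\sum_i b_i\operatorname{vol}(P_i)\le-C\int_K\operatorname{div}f\le C\varepsilon. \tag{3}$$
The projection of $\partial K$ onto $e^\perp$ covers a ball of radius $\rho$, so
$$\sum_i|n_i\cdot e|\operatorname{vol}(P_i)\ge c. \tag{4}$$
By (3), for a large constant $C_2$, at least half of the lower bound in (4) comes from indices with
$$n_i\cdot e\ne0\qquad\text{and}\qquad b_i\le C_2\varepsilon|n_i\cdot e|.$$

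Fix such an index. Write the John ellipsoid of $P_i$ as $\{x_0+Ev:|v|\le1\}$, with $E$ positive definite on $n_i^\perp$. Second differences of $n_i\cdot f$ at $x_0$ give $\|Eq_{n_i}E\|\le2b_i$.

Take norms of $r$th exterior powers in $q_{n_i}=E^{-1}(Eq_{n_i}E)E^{-1}$. If $\pi_r$ is the product of the $r$ smallest semiaxes, then
$$(c_0|n_i\cdot e|)^r\le(2b_i)^r\pi_r^{-2}.$$
Hence $\pi_r\le C\varepsilon^{r/2}$. The other semiaxes are bounded, so $\operatorname{vol}(P_i)\le C\varepsilon^{r/2}$. These sets have total volume at least $c$, and the count follows. ∎

**Corollary 1.** Let $p\ge4$ be even and let $J$ be orthogonal and skew-symmetric. Let $\mathcal Q$ be the space of homogeneous quadratic fields with $x\cdot q(x)=0$ and $\operatorname{div}q=0$. Consider
$$\dot x=Jx-\varepsilon x+q(x),\qquad q\in\mathcal Q,$$
and ReLU $h$-certificates $V$ that secure radius $1/2$.

(a) For some $q$, Assumption 1 holds uniformly in $\varepsilon$ with $U=|x|^2$, and every such $V$ has
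$$M(V)\ge c\,\varepsilon^{-(p-3)/2}.$$

(b) For almost every $q\in\mathcal Q$, there is $c_q>0$ such that every such $V$ has
$$M(V)\ge c_q\,\varepsilon^{-(p-\lceil\sqrt{2p}\,\rceil)/2}.$$

*Proof.* The divergence is $-p\varepsilon$, so Theorem 2 applies with $p\varepsilon$ in place of $\varepsilon$. Write $x=(x_1,y)$. For every traceless symmetric $\Sigma$, the field
$$q(x)=(y^\top\Sigma y,\ -x_1\Sigma y) \tag{5}$$
belongs to $\mathcal Q$.

For (a), take $\Sigma=c_0\operatorname{diag}(1,\dots,1,-(p-2))$. Choose $c_0$ small enough that $|f(x)|\ge|x|/2$ on $\mathcal B$. Since $\nabla U\cdot f=-2\varepsilon|x|^2$, Assumption 1 holds. On the subspace $x_1=x_p=0$, we have $n\cdot q(x)=c_0n_1|x|^2$. This subspace meets $n^\perp$ in dimension at least $p-3$. Apply Theorem 2 with $e=e_1$ and $r=p-3$.

For (b), fix $n$. Polarizing $x\cdot q(x)=0$ and using $\operatorname{div}q=0$ shows that $q_n$ is traceless. By (5), rotated so that $e_1=n$, the linear map $q\mapsto q_n$ is onto the traceless symmetric matrices.

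Among these matrices, those of corank at least $d$ have codimension at least $d(d+1)/2-1$. For $d=\lceil\sqrt{2p}\,\rceil$, this exceeds the dimension $p-1$ of the unit sphere. Thus, for almost every $q$, all the matrices $q_n$ have rank at least $p-d$. Compactness of the sphere supplies $c_0$. (If $p=d$, the claim is trivial.) ∎

For the system in (a) and small $\varepsilon,h$, the network of Theorem 1 secures radius $1/2$. Its optimal exponent therefore lies between $(p-3)/2$ and $(p+1)/2$.

## V. A Lower Bound at Every Lightly Damped Equilibrium

Theorem 2 says nothing about linear dynamics, where facets can be few and large. For convex certificates we count faces of the middle dimension instead. We find an integral that has the same nonzero value for all convex bodies invariant under a given undamped flow. On a polytope it is carried by the $m$-dimensional faces, and light damping limits a typical face's contribution to $O(\varepsilon^m)$.

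### A. An Invariant of the Undamped Flow

Let $K\subset\mathbb R^{2m}$ be a convex body with $0$ in its interior. For a matrix $G$, define
$$a=\frac{n\cdot G\,dx}{n\cdot x},\qquad \Phi(K,G)=\int_{\mathcal N(K)}a\wedge(da)^{m-1}.$$
By continuity of normal cycles, $\Phi$ is jointly continuous. The next proof is the standard argument that the volume of a geodesible vector field is well defined [15].

**Lemma 3.** Let $J$ be skew-symmetric and invertible. If $e^{tJ}K=K$ for all $t$, then $\Phi(K,J^{-1})$ is nonzero and independent of $K$.

*Proof.* Approximate the gauge of $K$ by gauges of smooth convex bodies, and average them over the closure of the group $\{e^{tJ}\}$. By continuity, this reduces the claim to smooth $K$.

Pull $a$ back to the unit sphere by radial projection. It is invariant under the nowhere vanishing field $X=Jx$, and $a(X)=1$. Cartan's formula gives $\iota_Xda=0$.

Let $a_0,a_1$ arise from two such bodies, and put $a_u=(1-u)a_0+ua_1$. By Stokes' theorem,
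$$\frac{d}{du}\int a_u\wedge(da_u)^{m-1}=m\int(a_1-a_0)\wedge(da_u)^{m-1}.$$
The last integrand has top degree and is annihilated by $\iota_X$, so it is zero.

For the unit ball, $a=x\cdot J^{-1}dx$ on the boundary. Its differential is a constant symplectic form on $\mathbb R^{2m}$, so Stokes' theorem gives a nonzero integral. ∎

### B. Counting Faces

**Theorem 3.** For every $m\ge1$ and $\bar\omega\ge1$ there is $c>0$ with the following property. Let all eigenvalues of $A\in\mathbb R^{2m\times2m}$ satisfy
$$-\varepsilon\le\operatorname{Re}\lambda<0,\qquad 1\le|\operatorname{Im}\lambda|\le\bar\omega, \tag{6}$$
where $0<\varepsilon\le1$. Let $K$ be a convex polytope with $0$ in its interior and $e^{tA}K\subset K$ for $t\ge0$. Then $K$ has at least $c\,\varepsilon^{-m}$ faces of dimension $m$.

*Proof.* Suppose not. Then there is a sequence $(A,K,\varepsilon)$ along which $\varepsilon^m$ times the number of $m$-faces tends to zero. In particular, $\varepsilon\to0$. Constants below are uniform along a subsequence.

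*Step 1: normalization.* The symmetric body $K-K$ is also invariant. Choose coordinates in which its John ellipsoid is the unit ball. Then $\|e^{tA}\|\le C$ for $t\ge0$. By the Kreiss theorem, a further change of coordinates with bounded distortion gives $A+A^\top\preceq0$.

The symmetric part $A_s$ is negative semidefinite with trace at least $-2m\varepsilon$, so $\|A_s\|\le2m\varepsilon$. The skew part has squared Frobenius norm $\operatorname{tr}A_s^2-\operatorname{tr}A^2$, which is bounded by (6).

Passing to a subsequence, $A\to J$ with $J$ skew-symmetric and $|\det J|\ge1$. Also $K\to K_0$, a convex body with nonempty interior. The inclusions $e^{tJ}K_0\subset K_0$ are equalities, by volume. The centroid of $K_0$ is therefore fixed by $e^{tJ}$, so it is $0$.

It follows that the polytopes eventually lie between two fixed balls centered at $0$. By Lemma 3,
$$|\Phi(K,A^{-1})|\ge c. \tag{7}$$

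*Step 2: the contribution of a face.* For a face $F$, let $N_F$ be its normal cone, and put
$$F^*=\{\ell\in N_F:\ell\cdot x=1\text{ on }F\},\qquad D_F=\operatorname{conv}(\{0\}\cup F^*).$$
In the coordinates $\ell=n/(n\cdot x)$, the normal cycle is the union of the products $F\times F^*$. The form $a\wedge(da)^{m-1}$ has degree $m$ in $dx$ and $m-1$ in $d\ell$. Only $m$-faces contribute.

Let $T$ be the direction space of an $m$-face $F$. Let $P_G:T^\perp\to T$ send $\ell$ to the orthogonal projection of $G^\top\ell$. On $F\times F^*$ we have $a=\xi\cdot dx$, where $\xi=P_G\ell$. In an orthonormal basis of $T$,
$$a\wedge(da)^{m-1}=\pm(m-1)!\,dx_1\cdots dx_m\sum_j(-1)^j\xi_j\,d\xi_1\cdots\widehat{d\xi_j}\cdots d\xi_m.$$
Its integral has absolute value $m!\operatorname{vol}(F)\operatorname{vol}(D_F)|\det P_G|$.

The map $P_G$ is the transpose of an off-diagonal block of $G$. Jacobi's identity for complementary minors gives
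$$|\det P_{A^{-1}}|=|\det P_A|/|\det A|\le|\det P_A|.$$
This links the invariant, which involves $A^{-1}$, to the dynamics, which involve $A$. The contribution $\Phi_F$ of $F$ to $\Phi(K,A^{-1})$ satisfies
$$|\Phi_F|\le m!\operatorname{vol}(F)\operatorname{vol}(P_AD_F)\le Cw_F,\qquad w_F:=\operatorname{vol}(F)\operatorname{vol}(D_F). \tag{8}$$

*Step 3: small inward speed gives a small contribution.* Invariance implies $\ell\cdot Ax\le0$ for $x\in F$ and $\ell\in N_F$. Let $x_F$ be the centroid of $F$, and put
$$b_F=\max_{\ell\in D_F}(-\ell\cdot Ax_F).$$
For $x\in F$ and $\ell\in D_F$,
$$(P_A\ell)\cdot(x-x_F)=\ell\cdot Ax-\ell\cdot Ax_F\le b_F.$$
Thus $P_AD_F\subset b_F(F-x_F)^\circ$. The Blaschke–Santaló inequality and (8) give
$$|\Phi_F|\le Cb_F^m. \tag{9}$$

*Step 4: the inward speed is small on average.* The following computation is a form of McMullen's relation for Minkowski tensors [16].

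For an $(m+1)$-face $E$, put $g_E=\int_{N_E}e^{-|n|^2/2}dn$. When $m=1$, this means $E=K$ and $g_E=1$. The facets of $N_F$ are the cones $N_E$ with $E\supset F$. The inner unit normal of $N_F$ along $N_E$ is the outer unit normal $\nu_{E,F}$ of $E$ along $F$. The divergence theorem in $N_F$ gives
$$\int_{N_F}n\,e^{-|n|^2/2}dn=\sum_{E\supset F}g_E\,\nu_{E,F}.$$
Pair this with $Ax$, integrate over $F$, and sum over $F$. Let $\Pi_E$ be the orthogonal projection onto the direction space of $E$. The divergence theorem in each $E$ yields
$$\sum_F\int_F\int_{N_F}(-n\cdot Ax)e^{-|n|^2/2}dn\,dx=-\sum_Eg_E\operatorname{vol}(E)\operatorname{tr}(\Pi_EA_s)\le C\varepsilon. \tag{10}$$
Here $\sum_Eg_E\operatorname{vol}(E)$ is a constant multiple of the $(m+1)$st intrinsic volume of $K$, so it is bounded.

We have $D_F=N_F\cap K^\circ$, and $K^\circ$ lies between fixed balls. In polar coordinates, the $F$-term of (10) is therefore at least
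$$c\operatorname{vol}(F)\int_{D_F}(-\ell\cdot Ax_F)\,d\ell.$$
The mean of a nonnegative affine function on an $m$-dimensional convex body is at least $1/(m+1)$ of its maximum. Hence
$$\sum_Fw_Fb_F\le C\varepsilon. \tag{11}$$

*Step 5: conclusion.* By (8) and (11), the faces with $b_F>R\varepsilon$ contribute at most $C/R$ in total. Fix $R$ so that this is less than half of the bound in (7). By (9), each remaining face contributes at most $C(R\varepsilon)^m$. There are thus at least $c\varepsilon^{-m}$ faces of dimension $m$, a contradiction. ∎

**Remark 1 (Sharpness).** The order is attained for every $A$ satisfying (6) whose eigenvalues have real part at most $-\varepsilon/2$. Choose real Jordan coordinates in which the nilpotent part is sufficiently small. The sum of polygon norms in the motivating example, with $k=O(1/\varepsilon)$, then decreases strictly. Its unit ball has at most $(2k+1)^m$ faces. Strict decrease persists near the origin for every $C^1$ field with Jacobian $A$.

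### C. From Faces to Activation Regions

A polytope can have far more faces than facets, but a network cannot have far more cells than regions. The argument is the decision-tree count of Yao and Rivest [17].

**Lemma 4.** A ReLU network with $M$ activation regions on a convex domain has at most $M(\log_2M)^j$ cells of codimension $j\ge1$.

*Proof.* Add the neurons one at a time, in the order of the layers. Each new pre-activation is affine on each current region. It either has constant sign there or cuts the region in two. This gives a binary tree with $M$ leaves.

At each cut, mark one child that has at most half of the leaves below the cut. A path from the root contains at most $\log_2M$ marked nodes.

Given a cell, descend through regions whose closures contain it. Take the marked child whenever the cell lies in the cutting hyperplane. The cell is the relative interior of a face of the final region, and all cuts that are tight on it led to marked nodes. It is determined by that region and $j$ of these cuts. ∎

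**Corollary 2.** Let $f$ be $C^1$ in any dimension. Suppose $Df(0)$ has $m$ conjugate pairs of eigenvalues, counted with multiplicity, that satisfy (6). Let $V$ be a ReLU network with convex sublevel sets in $\mathcal B$. Assume either that $V$ is a $0$-certificate, or that $f$ is linear and $V$ is an $h$-certificate securing some radius. Then
$$M(V)\ge\frac{c\,\varepsilon^{-m}}{\log^m(2/\varepsilon)},$$
where $c$ depends only on $m$ and $\bar\omega$.

*Proof.* Put $A=Df(0)$. We first find a sublevel set $K=\{V\le\alpha\}$, interior to $\mathcal B$, that is invariant under $e^{tA}$. In the second case, the securing set works.

In the first case, $V$ is positively homogeneous near $0$. For small $\alpha$ and $0<u\le1$, each $uK$ is a sublevel set, so it is invariant under the flow $\varphi_t$ of $f$. Since $u^{-1}\varphi_t(ux)\to e^{tA}x$ as $u\to0$, the set $K$ is invariant under $e^{tA}$.

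Restrict the network to an $A$-invariant subspace $Z$ of dimension $2m$ that carries the given eigenvalues. This does not increase the number of regions. Indeed, the sign vector is constant on the relative interior of the intersection of $Z$ with each closed region.

Append one neuron with pre-activation $V-\alpha$, which gives at most $2M$ regions. The relative interior of each $m$-face of $K\cap Z$ contains a cell of codimension $m$. Theorem 3 and Lemma 4 give
$$2M(\log_22M)^m\ge c\,\varepsilon^{-m},$$
and the claim follows. ∎

The motivating example satisfies Assumption 1 with $U=|x|^2$. For even $p$ and strongly convex $U$, the worst-case exponent for convex certificates that secure some radius therefore lies between $p/2$ and $(p+1)/2$.

## VI. Conclusion and Future Work

Consider systems satisfying Assumption 1 in even dimension $p\ge4$, and certificates that secure a fixed radius outside a small hole. In the worst case, the best network gives an exact enumerator $\varepsilon^{-p/2+O(1)}$ regions to visit. Up to logarithmic factors, the exponent lies between $(p-3)/2$ and $(p+2)/2$. Deep ReLU networks can therefore reduce the cost of mesh interpolation to about its square root, but in general no further. For convex certificates, each lightly damped mode costs a factor of $1/\varepsilon$, up to a logarithm, even when the dynamics are linear.

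Three limitations remain. The exact exponent is not determined, and we have not tracked how the constants depend on the dimension. Neither lower bound covers nonconvex certificates for linear dynamics. Finally, Theorem 1 starts from a known smooth Lyapunov function. It does not show that counterexample-guided training finds a network with so few regions.

## References

[1] B. Yarbrough, J. Wayment, J. Wang, P. E. Paré, and S. Sundaram, "Hyperlyve: Parallelized enumeration and exact Lyapunov stability certification for deep ReLU networks," arXiv:2611.21599, 2026.

[2] S. F. Marinósson, "Lyapunov function construction for ordinary differential equations with linear programming," *Dyn. Syst.*, vol. 17, 2002.

[3] P. Giesl and S. Hafstein, "Revised CPA method to compute Lyapunov functions for nonlinear systems," *J. Math. Anal. Appl.*, vol. 410, 2014.

[4] N. Dmitriev and E. Dynkin, "On characteristic roots of stochastic matrices," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 10, 1946.

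[5] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed. Birkhäuser, 2015.

[6] A. A. Ahmadi and R. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," arXiv:1504.03761, 2015.

[7] G. O. Berger and S. Sankaranarayanan, "Counterexample-guided computation of polyhedral Lyapunov functions for hybrid systems," arXiv:2206.11176, 2022.

[8] V. Debauche, A. Edwards, R. M. Jungers, and A. Abate, "Stability analysis of switched linear systems with neural Lyapunov functions," arXiv:2312.08190, 2023.

[9] L. Grüne, "Computing Lyapunov functions using deep neural networks," arXiv:2005.08965, 2020.

[10] Y. Zhao, T. Zhao, and T. Gan, "Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity," arXiv:2612.03890, 2026.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

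[12] H.-O. Kreiss and J. Lorenz, *Initial-Boundary Value Problems and the Navier–Stokes Equations*. Academic Press, 1989, ch. 2.

[13] D. Hug and R. Schneider, "Hölder continuity of normal cycles and of support measures of convex bodies," arXiv:1310.1514, 2013.

[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, 1974.

[15] H. Geiges, "What does a vector field know about volume?" *J. Fixed Point Theory Appl.*, vol. 24, 2022.

[16] P. McMullen, "Isometry covariant valuations on convex bodies," *Rend. Circ. Mat. Palermo (2) Suppl.*, vol. 50, 1997.

[17] A. C. Yao and R. L. Rivest, "On the polyhedral decision problem," *SIAM J. Comput.*, vol. 9, 1980.
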